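# Confidence bands for isotropic Gaussian variograms without mixing or smoothness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An isotropic Gaussian field in dimension $d\ge2$ is observed once, at $n$ independent random sites. We estimate the standard error of a kernel semivariogram, such as the local linear one, by fitting a valid model to products of increments. If the number of pairs used at each lag grows at least like a power of $n$, this yields a simultaneous confidence band with at least nominal asymptotic coverage, uniformly over all valid semivariograms. The band covers the mean of the estimator and, for small bandwidths, the semivariogram itself. For $d=2,3$, bounded lags and polynomially growing regions, it is asymptotically exact for every stationary isotropic Gaussian field except a pure nugget. We also find the order of the variance for every semivariogram. When the number of pairs is at least of order $n$, we obtain a pointwise interval for the mean of the estimator whose length is optimal, up to logarithms, at each semivariogram with a nugget.

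*Keywords:* Confidence band; Isotropy; Local regression; Long-range dependence; Variogram

## 1. Introduction

A random field $Z$ on $\mathbb R^d$ is intrinsic and isotropic when its increments have mean zero and
$$\operatorname{Var}[Z(x)-Z(x')]=2\gamma(\|x-x'\|).$$
The semivariogram $\gamma$ must be conditionally negative definite. If it is continuous apart from a nugget effect, this amounts to the representation
$$\gamma(s)=\tau^2 1_{\{s>0\}}+bs^2+\int_{(0,\infty)}(1-\Omega(ts))\,G(dt),\tag{1}$$
where $\tau^2,b\ge0$, $\int\min(1,t^2)\,G(dt)<\infty$, and $\Omega(x)$ is the average of $\cos(xu_1)$ over unit vectors $u$; see Yaglom (1987). We call such functions valid, and write $\mathcal G$ for the set of nonzero valid functions.

Given observations at $x_1,\dots,x_n$, the usual nonparametric estimators have the form
$$\tilde\gamma(s)=\frac12\sum_{i<j}w_{ij}(s)\,(Z(x_i)-Z(x_j))^2,\qquad\sum_{i<j}w_{ij}(s)=1,\tag{2}$$
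with weights carried by the pairs whose distance is within a bandwidth $h$ of $s$. Examples are the binned estimator of Matheron (1963), the Nadaraya–Watson estimator of García-Soidán et al. (2004), and the local linear estimator of García-Soidán et al. (2003). Bilchouris and Olenko (2024) review the subject.

García-Soidán et al. (2003) obtain a variance of order $\lambda^{-d}$ on a region of size $\lambda$. They assume that $\gamma$ is smooth and that the covariance of the squared increments is integrable. In their Remark 3.10 they note that this covariance is hard to estimate, and suggest treating the field as Gaussian and inserting a fitted semivariogram. Whether such a step can be trusted matters, since one cannot judge a model against $\tilde\gamma$ without a standard error.

The available answers need prior knowledge of the dependence that is being estimated. The Gaussian variance formula of Cressie (1985) is normally evaluated at a parametric model, as in Marchant and Lark (2004). The central limit theorems of Guan et al. (2004), García-Soidán (2007) and Błaszczyszyn et al. (2026) assume weak dependence. So do the subsampling method of Lee and Lahiri (2002) and the empirical likelihood of Bandyopadhyay et al. (2015). Yet the terms $1-\Omega(ts)$, from which Shapiro and Botha (1991) build their valid models, are themselves long-range dependent. For them the term $\lambda^{-d}$ in the variance becomes $\lambda^{-(d-1)}$.

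Our aim is to show that, for isotropic Gaussian fields in dimension $d\ge2$ observed at random sites, no such knowledge is needed. We apply the Shapiro–Botha fit to the *products of increments*, instead of to $\tilde\gamma$, and read the standard error from the fit. This leads to the following results.

- A single band has at least its nominal asymptotic coverage, uniformly over $\mathcal G$. The region may be fixed or may grow, provided that each lag uses polynomially many pairs.
- For $d=2,3$, bounded lags and polynomially growing regions, $\tilde\gamma$ is asymptotically normal and the band is exact for every bounded $\gamma$ other than a pure nugget. The same holds if $\gamma(s)=O(s^a)$ with $a<2-d/2$, and this exponent cannot be raised.
- When the number of pairs is at least of order $n$, the length of our pointwise interval for the mean of $\tilde\gamma(s)$ is within a power of $\log n$ of the best possible. This holds at each semivariogram with a nugget, and not only in the worst case.

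The closest earlier idea is due to Maini and Nourdin (2024). They prove central limit theorems for functionals of isotropic Gaussian fields under a condition on the low frequencies alone. Their field is observed continuously, and their normalization is the true, unknown variance. Fitting a covariance model to products of contrasts is classical for finitely many variance components; see Marshall and Mardia (1985). Here the fit ranges over the whole cone (1), with no penalty and no truncation of lags or frequencies.

Section 2 gives the hypotheses and the construction. The results are stated and discussed in Section 3, and proved in the appendix.

## 2. Notation and technical details

Write $x_{ij}=\|x_i-x_j\|$ and $L=\log n$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ is the operator norm.

The only condition on the field is the following.

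**(S1)** The dimension is $d\ge2$, and $Z$ is intrinsic and isotropic, with Gaussian increments and semivariogram $\gamma\in\mathcal G$.

The sites are random, as in Hall and Patil (1994), but the scale $\lambda=\lambda_n>0$ need not diverge.

**(S2)** $x_i=\lambda U_i$, where the $U_i$ are independent of each other and of $Z$. They have a fixed bounded density $f_0$ on a set of diameter at most one.

For a lag $s$ with bandwidth $h(s)$, put
$$N(s)=n^2s^{d-1}h(s)/\lambda^d,\qquad\nu(s)=\min\{n,N(s)\}.$$
Thus $N(s)$ is the order of the number of pairs used.

**(S3)** The lags form a nonrandom set $\mathcal L\subset(0,\lambda]$ with at most $n^2$ elements. For some $\kappa>0$ and all $s\in\mathcal L$, we have $h(s)\le s/2$ and $\nu(s)\ge n^\kappa$.

**(S4)** The weights in (2) are nonnegative functions of the sites. With probability tending to one,
$$w_{ij}(s)\le C_0N(s)^{-1}1_{\{|x_{ij}-s|\le h(s)\}}\qquad\text{for all }s\in\mathcal L,\ i<j.$$

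The three estimators named after (2) satisfy (S4) if the kernel is a bounded symmetric density on $[-1,1]$, and $s/\lambda$ and $h(s)/s$ tend to zero uniformly on $\mathcal L$; see Section A.1. In particular, the local linear weights are then nonnegative outside an event of vanishing probability, on which they may be redefined.

The last hypothesis is used only to make the bias negligible. It does not involve $\gamma$.

**(S5)** With $\vartheta=\min(d-1,2)$, we have $\max_{s\in\mathcal L}L\,\nu(s)\,(h(s)/s)^\vartheta\to0$.

Let $\xi_s$ be the vector with coordinates $(w_{ij}(s)/2)^{1/2}(Z(x_i)-Z(x_j))$, so that $\tilde\gamma(s)=\|\xi_s\|^2$. Given the sites, the matrix $B_{s,s'}(\gamma)=E[\xi_s\xi_{s'}^{\rm T}]$ has entries
$$\tfrac12\,(w_{ij}(s)w_{kl}(s'))^{1/2}\,[\gamma(x_{il})+\gamma(x_{jk})-\gamma(x_{ik})-\gamma(x_{jl})].\tag{3}$$
We write $B_s=B_{s,s}$, and omit the argument when it is the true semivariogram. The conditional mean and standard deviation of $\tilde\gamma(s)$ are
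$$\bar\gamma(s)=\operatorname{tr}B_s=\sum_{i<j}w_{ij}(s)\gamma(x_{ij}),\qquad\sigma(s)=\sqrt2\,\|B_s\|.$$
The conditional covariance of $\tilde\gamma(s)$ and $\tilde\gamma(s')$ is $2\|B_{s,s'}\|^2$. We also use the ratios
$$\rho(s)=\frac{\|B_s\|_{\rm op}}{\|B_s\|}\le1,\qquad\delta(s)=\frac{(s/\lambda)^2\gamma(\lambda)}{\sigma(s)}.$$
The numerator of $\delta(s)$ bounds, up to a constant, the contribution to $\gamma(s)$ of waves longer than the region. These act as a random linear drift.

*The standard error.* Let $\zeta$ be a vector of weighted increments, with the weights regarded as constants. Its covariance matrices under the valid semivariograms form a closed convex cone. Let $\Pi(\zeta)$ be the element of this cone nearest to $\zeta\zeta^{\rm T}$ in Frobenius norm, and define
$$\hat\sigma(s)=\sqrt2\,\|\Pi(\xi_s)\|.\tag{4}$$
Since (3) is linear in $\gamma$, this is a nonnegative least-squares problem in $(\tau^2,b,G)$.

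*The band.* Fix $\alpha\in(0,1)$ and a sequence $\beta=n^{o(1)}$ that grows faster than every power of $L$. Let $S^2$ be the sample variance of the observations, and put
$$\hat\Delta(s)=(s/\lambda)^2S^2,\qquad\hat{\mathcal L}=\{s\in\mathcal L:\hat\sigma(s)\ge\beta\hat\Delta(s)\}.$$

For distinct $s,s'\in\hat{\mathcal L}$, stack $\xi_s/\hat\sigma(s)^{1/2}$ and $\xi_{s'}/\hat\sigma(s')^{1/2}$ into one vector $\zeta$. Estimate the correlation of $\tilde\gamma(s)$ and $\tilde\gamma(s')$ by twice the squared norm of one off-diagonal block of $\Pi(\zeta)$. Let $\hat R$ be a correlation matrix nearest to these estimates in the entrywise maximum norm.

Let $\hat q$ be the $(1-\alpha)$-quantile of the largest absolute coordinate of a centred Gaussian vector with covariance $\hat R$, with $\hat q=0$ if $\hat{\mathcal L}$ is empty. The band is
$$\tilde\gamma(s)\pm H(s),\qquad H(s)=\hat q\,\hat\sigma(s)+\beta^3\hat\Delta(s),\qquad s\in\mathcal L.\tag{5}$$

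## 3. Main results

We begin with a finite-sample bound that requires nothing of the design.

**Theorem 3.1.** *Assume (S1). For any fixed distinct sites, any nonnegative weights in (2) and any $z>0$,*
$$P\big(|\tilde\gamma(s)-\bar\gamma(s)|>z\hat\sigma(s)\big)\le3z^{-2/5}.$$

So $\hat\sigma$ is rarely much too small. The difficulty is to show that it is not too large, although an infinite-dimensional cone has been fitted to a matrix of rank one.

Under (S2)–(S4), Section A.1 defines an event $\mathcal E_n$ that depends only on the sites and has probability tending to one. From now on, $n$ is large, the sites lie in $\mathcal E_n$, and probabilities are conditional on them unless otherwise stated. The constants $c,C$ and the $o(1)$ terms in the theorems are uniform over $\mathcal E_n$, $\mathcal L$ and $\mathcal G$. In particular, $\gamma$ may depend on $n$.

**Theorem 3.2.** *Assume (S1)–(S4).*

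*(i) The Kolmogorov distance between the law of $(\tilde\gamma(s)-\bar\gamma(s))/\sigma(s)$ and the standard normal law is at most $C\rho(s)$, and*
$$\rho(s)\le L^C\big(\delta(s)^{1/5}+\nu(s)^{-1/6}\big).$$

*(ii) With probability at least $1-C/n$, for all $s\in\mathcal L$,*
$$\left|\frac{\hat\sigma(s)}{\sigma(s)}-1\right|\le L^C\big(\rho(s)^{1/4}+\nu(s)^{-1/12}\big).$$

Hence $\hat\sigma\le L^C\sigma$ with high probability for every semivariogram. When $\delta(s)$ is polynomially small, both normality and consistency of $\hat\sigma$ follow, even if $G$ has atoms or is singular.

**Theorem 3.3.** *Assume (S1)–(S4).*

*(i) The band (5) satisfies*
$$\inf_{\gamma\in\mathcal G}P\big(|\tilde\gamma(s)-\bar\gamma(s)|\le H(s)\text{ for all }s\in\mathcal L\big)\ge1-\alpha-o(1).$$
*With probability $1-o(1)$, we have $H(s)\le n^{o(1)}(1+\delta(s))\,\sigma(s)$ for all $s\in\mathcal L$.*

*(ii) Suppose that $\max_{\mathcal L}\delta(s)\le n^{-\kappa'}$ for a fixed $\kappa'>0$. Then the coverage probability tends to $1-\alpha$. Moreover, if $q$ is the true $(1-\alpha)$-quantile of $\max_{\mathcal L}|\tilde\gamma-\bar\gamma|/\sigma$, then*
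$$\max_{s\in\mathcal L}\left|\frac{H(s)}{q\,\sigma(s)}-1\right|\to0\quad\text{in probability}.$$

*(iii) If (S5) also holds, both coverage statements remain true for the event*
$$|\tilde\gamma(s)-\gamma(s')|\le H(s)\quad\text{for all }s\in\mathcal L\text{ and all }s'\text{ with }|s'-s|\le h(s).$$

**Corollary 3.4.** *Assume (S1)–(S4), with $d\in\{2,3\}$ and $\gamma$ fixed, and let $0<a<2-d/2$. Suppose that one of the following holds.*

*(a) $\lambda\ge n^\kappa$, the lags are bounded, $\gamma$ is not a pure nugget, and $\gamma(s)=O(s^a)$ as $s\to\infty$.*

*(b) $\lambda$ is fixed, the lags are at most $n^{-\kappa}$, and $\gamma(s)-\tau^2\asymp s^a$ as $s\downarrow0$.*

*Then Theorem 3.3(ii) applies, and $(\tilde\gamma(s)-\bar\gamma(s))/\hat\sigma(s)$ is asymptotically standard normal, uniformly in $s\in\mathcal L$.*

The growth condition in (a) holds for every stationary field, since its semivariogram is bounded.

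**Remark 3.5.** Fix $0<\epsilon<2/d$ and take
$$h(s)=sL^{-1}\,[n^2(s/\lambda)^d]^{-1/(1+\vartheta)}.$$
The range $[\lambda n^{-2/d+\epsilon},\lambda/L]$ is covered by $O(nL^2)$ intervals $s\pm h(s)$ centred in it, and (S3)–(S5) hold for the local linear weights. Theorem 3.3(iii) then gives a band for $\gamma$ itself, from nearly the smallest distance between sites to nearly the size of the region.

Rejecting a family of semivariograms when no member lies in the band gives a test of asymptotic level at most $\alpha$. For this use (S5) is unnecessary, because $\bar\gamma$ can be computed for each member.

We next ask whether another method could give much shorter intervals. Let $\gamma_k$ be the part of (1) with frequencies in $[(k-1)/\lambda,k/\lambda)$, the term $bs^2$ being included in $\gamma_1$. Define
$$V(s)^2=\sum_{k\ge1}\frac{\gamma_k(s)^2}{k^{d-1}}+\frac{\gamma(s)^2}{n}.$$

**Theorem 3.6.** *Assume (S1)–(S4), and let $s\in\mathcal L$.*

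*(i) With the expectation taken over the sites,*
$$\sigma(s)^2\ge c\Big(V(s)^2+\frac{\gamma(s)^2}{N(s)}\Big)\ \text{ on }\mathcal E_n,\qquad E[\sigma(s)^21_{\mathcal E_n}]\le C\Big(V(s)^2+\frac{\gamma(s)^2}{N(s)}\Big).$$

*(ii) Fix $\alpha<1/2$ and $A>0$. Consider any interval, computed from the sites and the increments, that contains $\gamma(s)$ with probability at least $1-\alpha-o(1)$, uniformly over $\mathcal G$. At every $\gamma$ with $\tau^2\ge n^{-A}\gamma(\lambda)$, its length is at least $cL^{-d}V(s)$ with probability at least $1-2\alpha-o(1)$. The same holds for intervals for $\bar\gamma(s)$.*

**Remark 3.7.** Suppose that $N(s)\ge cn$. At a fixed lag, this holds under the relation $\lambda^d\sim cnh$ of García-Soidán et al. (2003). By Theorems 3.2 and 3.6, the interval for $\bar\gamma(s)$ given by Theorem 3.1 is then optimal up to a power of $L$, at each fixed $\gamma$ with a nugget.

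At a fixed lag and as $\lambda\to\infty$, the series in $V(s)^2$ has order $\lambda^{-d}$ when the spectral density is bounded and nonzero. It has order $\lambda^{-(d-1)}$ for $\gamma=1-\Omega$. The procedure need not be told which rate applies.

**Remark 3.8.** The main restrictions cannot simply be dropped.

- For $d=1$, or without isotropy, a single Gaussian plane wave gives a matrix $B_s$ of rank at most two, so normality fails.
- If a Gaussian field is multiplied by an independent random amplitude, one realization does not determine its semivariogram. Some assumption on the law is therefore needed.
- Let $\gamma(s)=s^a$ with $\max(0,2-d/2)<a<2$, and suppose $\nu(s)\ge(\lambda/s)^{4-2a}$. Then $\tilde\gamma(s)$ is not asymptotically normal given the sites; see Section A.5. This threshold is familiar for lattice data (Chan and Wood, 2000). Theorems 3.1 and 3.3(i) still apply.

We do not claim exact coverage at $a=2-d/2$, and we do not treat the signed weights that local linear fitting uses within one bandwidth of the origin. The exponents in Theorem 3.2 and the second term of (5) have not been optimized.

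## Appendix A.

The class $\mathcal G$ is invariant under changes of scale. We therefore take $\lambda=1$ and, after a translation, $\|x_i\|\le1$. By (S3), $1/n\le s\le1$ for $s\in\mathcal L$. The lag is dropped from the notation when only one is involved.

Rewrite (1) as $\gamma=\int\varphi_t\,F(dt)$, where $F$ is a finite measure on $[0,\infty]$ and
$$\varphi_t(s)=\frac{1-\Omega(ts)}{\min(1,t^2)},\qquad\varphi_0(s)=\frac{s^2}{2d},\qquad\varphi_\infty(s)=1_{\{s>0\}}.$$
For $d\ge2$, standard Bessel estimates give
$$1-\Omega(x)\asymp\min(1,x^2),\qquad|\Omega(x)|+|\Omega'(x)|\le C(1+x)^{-(d-1)/2}.\tag{A.1}$$
Hence $\gamma(1)\asymp F([0,\infty])$, and $cx^2\gamma(1)\le\gamma(x)\le C\gamma(1)$ for $x\le1$.

Put $M_t=B_s(\varphi_t)$. This matrix is continuous in $t\in[0,\infty]$ and has positive trace. The cone it generates thus has a compact base and is closed, as asserted in Section 2. The same argument applies to stacked vectors.

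Let $I_k=[k-1,k)$ and $\omega(t)=\min\{1,s\max(1,t)\}$. When the bound in (S4) holds, (A.1) gives
$$\operatorname{tr}M_t\asymp\varphi_t(s)\asymp\omega(t)^2,\qquad\gamma_k(s)\asymp\omega(k)^2F(I_k).\tag{A.2}$$
For $t<\infty$ we have $M_t=\int\psi(t,u)\psi(t,u)^*\,du$, where $du$ is the uniform probability on the unit sphere and
$$\psi_{ij}(t,u)=(w_{ij}/2)^{1/2}\,\frac{e^{\mathrm itu\cdot x_i}-e^{\mathrm itu\cdot x_j}}{\min(1,t)},$$
the value at $t=0$ being the limit.

We use two facts about a quadratic form $Q$ in a centred Gaussian vector:
$$P\big(|Q-EQ|>C_AL(\operatorname{Var}Q)^{1/2}\big)\le n^{-A},\tag{A.3}$$
$$P(Q\le y\,EQ)\le(ey)^{1/2}\quad\text{if }Q\ge0,\ EQ>0.\tag{A.4}$$
The first is the usual exponential tail bound, valid for each fixed $A$. The second follows from Markov's inequality and $Ee^{-\theta Q/EQ}\le(1+2\theta)^{-1/2}$, with $\theta=1/(2y)$.

### A.1. Properties of the sites

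Write $x\sim x'$ if $|\,\|x-x'\|-s\,|\le h$, and let $p=s^{d-1}h$. Then $N=n^2p$, $N/\nu=\max(1,np)$, and $P(x\sim x_1)\le Cp$ for every $x$. In this section, probabilities refer to the sites.

**Lemma A.1.** *Let $T=\sum_{i<j}g(x_i,x_j)$, where $g$ is symmetric and $|g(x,x')|\le1_{\{x\sim x'\}}$. For each integer $l\ge1$,*
$$E(T-ET)^{2l}\le C_lN^{2l}\nu^{-l}.$$

*Proof.* Expand the power, and associate to each term its multigraph of index pairs. The expectation factorizes over connected components, and vanishes if some component has only one edge. Consider a component with $m\ge2$ edges and $v\le m+1$ vertices. Integration along a spanning tree bounds its expectation by $C_lp^{v-1}$. It has at most $n^v$ labellings, and
$$n^vp^{v-1}=N(np)^{v-2}\le N(N/\nu)^{m-1}\le N^m\nu^{-m/2}.$$
Multiplying over the components proves the lemma. ∎

By (S3), $T=ET+o(N)$ simultaneously for all lags, with probability tending to one.

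This verifies (S4) for the three estimators. Let $K$ be the kernel, $z_{ij}=(x_{ij}-s)/h$ and $a_m=\sum_{i<j}K(z_{ij})z_{ij}^m$. The density of $U_1-U_2$ is continuous and positive at zero, because $f_0$ is square integrable. If $s\to0$ and $h/s\to0$, it follows that $a_m=cN(\int z^mK(z)\,dz+o(1))$ for $m=0,1,2$. Thus $a_0\asymp a_2\asymp N$ and $a_1=o(N)$. Both $K(z_{ij})/a_0$ and the local linear weights $K(z_{ij})(a_2-a_1z_{ij})/(a_0a_2-a_1^2)$ therefore lie in $[0,C/N]$.

For an annulus $D=\{y:a\le\|y\|<a'\}$, let $E_x$ be the rank-one operator $e_xe_x^*$ on $L^2(D)$, where $e_x(y)=e^{\mathrm iy\cdot x}$. Its trace is the volume $|D|$. Define
$$\Lambda(D)=\Big\|\sum_{i<j}w_{ij}(E_{x_i}+E_{x_j})\Big\|_{\rm op}.$$

**Lemma A.2.** *With probability tending to one, $\Lambda(D)\le CL^3(1+|D|/\nu)$ for all lags and all integers $1\le a<a'\le n^{10}+1$.*

*Proof.* We use operator concentration, as Bass and Gröchenig (2013) do for band-limited functions. Let $X_i$ be at most $n$ independent nonnegative operators with traces at most $\theta$. For each fixed $A$, with probability at least $1-n^{-A}$,
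$$\Big\|\sum X_i\Big\|_{\rm op}\le C_A\Big(\Big\|\sum EX_i\Big\|_{\rm op}+\theta L\Big).\tag{A.5}$$
This is the intrinsic-dimension Chernoff bound of Tropp (2015, Theorem 7.2.1). As majorant of the mean, take $\sum EX_i$ plus $\theta$ times a rank-one projection; its intrinsic dimension is at most $n+1$. The bound passes to $L^2(D)$ by finite-dimensional compression.

Using binary digits, choose $O(L)$ partitions $(I,J)$ of the indices so that every ordered pair of distinct indices lies in some $I\times J$. Fix one partition, and let $m(x)=\#\{j\in J:x_j\sim x\}$. By the scalar case of (A.5), with high probability $m(x_i)\le m_*=C(np+L)$ for all $i\in I$.

Given the sites indexed by $J$, the operators $X_i=\min\{m(x_i),m_*\}E_{x_i}$, $i\in I$, are independent. The sum of their conditional means is at most $n\sum_{j\in J}Y_j$, where
$$Y_j=\int_{x\sim x_j}E_x\,f_0(x)\,dx.$$
The $Y_j$ are independent and $\operatorname{tr}Y_j\le Cp|D|$. Plancherel's theorem gives $\|EY_j\|_{\rm op}\le Cp$. Two applications of (A.5) now yield
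$$\Big\|\sum_{i\in I}m(x_i)E_{x_i}\Big\|_{\rm op}\le C\big(n^2p+(np+L)|D|L\big)\le CL^2N(1+|D|/\nu).$$
Sum over the partitions and use (S4). There are only polynomially many lags and annuli, so a union bound completes the proof. ∎

Let $\mathcal E_n$ be the event on which:

- the bounds of (S4) and Lemma A.2 hold;
- for each lag, at most $CN$ pairs satisfy $x_i\sim x_j$;
- $\min_{i<j}x_{ij}\ge n^{-2}$, and the average of the $x_{ij}^2$ is at least $c$.

Its probability tends to one, by the two lemmas, a union bound over pairs and the law of large numbers. We work on $\mathcal E_n$ from now on.

By (3), $\|B_{s,s'}(\varphi)\|\le2\max_{i,j}|\varphi(x_{ij})|$ for any function $\varphi$. Hence (A.1) and the separation of the sites give
$$\|B_{s,s'}(\varphi_t)-B_{s,s'}(\varphi_\infty)\|\le Cn\,t^{-1/2},\qquad t\ge1.\tag{A.6}$$

### A.2. Three deterministic bounds

The first two lemmas show that the frequencies in $I_k$ spread their variance over about $\min(k^{d-1},\nu)$ directions.

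**Lemma A.3.** *For every $\gamma\in\mathcal G$,*
$$\|B_s(\gamma)\|^2\ge c\Big(\sum_k\frac{\gamma_k(s)^2}{k^{d-1}}+\frac{\gamma(s)^2}{\nu}\Big),\qquad\|B_s(\gamma)\|_{\rm op}\ge c\gamma_1(s).$$

*Proof.* The rank of $B_s(\gamma)$ is at most $C\nu$, and its trace is of order $\gamma(s)$. This gives the term $\gamma(s)^2/\nu$.

For $t,t'\ge1$, factoring $e^{\mathrm itu\cdot x_j}$ out of $\psi_{ij}$ shows that
$$\|\psi(t,u)-\psi(t',u')\|\le\|tu-t'u'\|\,(\|\psi(t,u)\|+2s).$$
For $t\le1$, writing $\psi_{ij}$ as an integral along the segment from $x_j$ to $x_i$ shows that $\psi$ is $Cs$-Lipschitz in $(t,u)$.

Given $\eta>0$, we can therefore cut the product of $I_k$ and the sphere into at most $C_\eta k^{d-1}$ pieces, on each of which $\psi(t,u)$ is within $\eta(\|\psi(t,u)\|+s)$ of one fixed vector. Let $P_k$ be the orthogonal projection onto the span of these vectors. By (A.2) and $s\le\omega(t)$,
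$$\operatorname{tr}\big((\mathrm{Id}-P_k)B_s(\gamma_k)\big)\le C\eta^2\operatorname{tr}B_s(\gamma_k).$$
For a small fixed $\eta$, it follows that $\operatorname{tr}(P_kB_s(\gamma_k))\ge c\gamma_k(s)$. Since $P_k$ has rank at most $Ck^{d-1}$,
$$\|B_s(\gamma_k)\|^2\ge c\gamma_k(s)^2/k^{d-1},\qquad\|B_s(\gamma_1)\|_{\rm op}\ge c\gamma_1(s).$$
Nonnegative definite matrices have nonnegative inner products, so $\|B_s(\gamma)\|^2\ge\sum_k\|B_s(\gamma_k)\|^2$. Also $B_s(\gamma)\succeq B_s(\gamma_1)$. ∎

**Lemma A.4.** *For all $t\in[0,\infty]$,*
$$\|M_t\|_{\rm op}\le L^C\omega(t)^2\big(\max(1,t)^{-(d-1)}+\nu^{-1}\big).\tag{A.7}$$
*For all integers $1\le K\le n$ and all choices of $t_k\in I_k$,*
$$\Big\|\sum_{K\le k<2K}M_{t_k}\Big\|_{\rm op}\le L^C\omega(K)^2\big(K^{-(d-1)}+K/\nu\big).\tag{A.8}$$

*Proof.* The cases $t<1$ and $K=1$ follow from (A.2). Take an annulus $D$ as in Lemma A.2, with $a'\le3a$. For a real unit vector $v$, put
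$$g(y)=\sum_{i<j}v_{ij}(w_{ij}/2)^{1/2}(e^{\mathrm iy\cdot x_i}-e^{\mathrm iy\cdot x_j}).$$
Then $v^{\rm T}M_tv=\int|g(tu)|^2du$ for $t\ge1$. As in Gallagher (1967), apply $\sup|f|^2\le2\int(|f|^2+|f'|^2)$ on each unit interval. This gives
$$\sum_{a<k\le a'}v^{\rm T}M_{t_k}v\le Ca^{-(d-1)}\int_D\big(|g|^2+\|\nabla g\|^2\big)\,dy.\tag{A.9}$$

By the definition of $\Lambda=\Lambda(D)$, for any coefficients $z_{ij}$,
$$\Big\|\sum z_{ij}w_{ij}^{1/2}e_{x_j}\Big\|_{L^2(D)}\le\Lambda^{1/2}\|z\|,\tag{A.10}$$
and likewise with $e_{x_i}$. Thus $\|g\|_{L^2(D)}\le C\Lambda^{1/2}$.

If $as\le1$, factor out $e^{\mathrm iy\cdot x_j}$ and expand $e^{\mathrm iy\cdot(x_i-x_j)}-1$ in monomials of $y$. Applying (A.10) to each term gives $\|g\|_{L^2(D)}\le(e^{6das}-1)\Lambda^{1/2}$. In both cases,
$$\|g\|_{L^2(D)}\le C\omega(a)\Lambda^{1/2}.$$

The partial derivative $\partial g/\partial y_l$ is a sum of two terms. The first has the form of $g$, with $v_{ij}$ multiplied by $\mathrm i(x_j)_l$. The second has the form in (A.10), with $\|z\|\le2s$. So the integral in (A.9) is at most $C\omega(a)^2\Lambda$.

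Lemma A.2, with $(a,a')=(k-1,k)$ or $(K-1,2K-1)$, now gives (A.8), and (A.7) for $t\le n^{10}$. For larger $t$, we have $\omega(t)=1$, and (A.6) gives $\|M_t-M_{n^{10}}\|\le Cn^{-4}$. ∎

The next inequality yields both the normal approximation and the control of the fit.

**Lemma A.5.** *Let $B\ne0$ be any nonnegative definite matrix, and put $\rho_B=\|B\|_{\rm op}/\|B\|$ and $\chi(t)=\|B^{1/2}M_tB^{1/2}\|$. For every valid $\gamma'=\int\varphi_t\,F'(dt)$ and every $K_0\in\{1,2,4,\dots\}$,*
$$\int_{[K_0-1,\infty]}\chi\,dF'\le L^C\Big(\min\{K_0^{-1},\rho_B\}^{1/2}+\nu^{-1/6}\Big)\|B\|\,\|B_s(\gamma')\|.$$

*Proof.* We have
$$\chi(t)^2\le\operatorname{tr}(B^2M_t^2)\le\|M_t\|_{\rm op}\operatorname{tr}(B^2M_t).$$

Consider a block $K\le k<2K$, where $K$ is a power of two with $K_0\le K\le\nu^{2/3}$. Put $R=\min(K^{d-1},\nu)$ and $\chi_k=\sup_{I_k}\chi$. Bound $\|M_t\|_{\rm op}$ by (A.7). Bound $\operatorname{tr}(B^2\sum_kM_{t_k})$ either by (A.8) or by $\|B\|_{\rm op}^2\sum_k\operatorname{tr}M_{t_k}$. Since the $t_k$ are arbitrary,
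$$\sum_{K\le k<2K}\chi_k^2\le L^C\,\frac{\omega(K)^4}{R}\,\|B\|^2\min\Big\{\frac1K+\frac K\nu,\ K\rho_B^2\Big\}.$$
The last minimum is at most $\min\{K_0^{-1},\rho_B\}+\nu^{-1/3}$. On the other hand, (A.2) and the two terms of Lemma A.3 give
$$\sum_{K\le k<2K}\omega(K)^4F'(I_k)^2\le CR\,\|B_s(\gamma')\|^2.$$
The Cauchy–Schwarz inequality gives the claimed bound on this block. There are $O(L)$ blocks.

The remaining frequencies satisfy $t\ge\nu^{2/3}-1$. For them, (A.7) gives
$$\chi(t)\le\|B\|\,\|M_t\|_{\rm op}\le L^C\nu^{-2/3}\omega(t)^2\|B\|.$$
Finally, $\int\omega^2\,dF'\le C\gamma'(s)\le C\nu^{1/2}\|B_s(\gamma')\|$ by Lemma A.3. ∎

### A.3. Proof of Theorems 3.1 and 3.2

*Theorem 3.1.* Write $\hat B_s=\Pi(\xi_s)$. Since $B_s$ belongs to the cone, the projection satisfies $\langle\xi_s\xi_s^{\rm T}-\hat B_s,B_s\rangle\le0$. Therefore
$$\hat\sigma(s)/\sigma(s)\ge\xi_s^{\rm T}B_s\xi_s/\|B_s\|^2.$$
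The right side is a nonnegative quadratic form with mean one. In particular, $\hat\sigma(s)>0$ almost surely. By (A.4) and Chebyshev's inequality, the probability in the theorem is at most $(ey)^{1/2}+(zy)^{-2}$ for every $y>0$. Take $y=z^{-4/5}$. ∎

*Theorem 3.2(i).* We can write $\tilde\gamma(s)-\bar\gamma(s)=\sum_j\mu_j(X_j^2-1)$, where the $\mu_j$ are the eigenvalues of $B_s$ and the $X_j$ are independent standard normal variables. The Berry–Esseen theorem gives the bound $C\rho(s)$.

Apply Lemma A.5 with $\gamma'=\gamma$ and $B=vv^{\rm T}$, for a unit vector $v$. Then $\chi(t)=v^{\rm T}M_tv$, which is at most $Cs^2K_0^2$ for $t<K_0$. Hence
$$v^{\rm T}B_sv\le CK_0^2s^2\gamma(1)+L^C\big(K_0^{-1/2}+\nu^{-1/6}\big)\|B_s\|.$$
If $\delta(s)<1$, choose $K_0\asymp\delta(s)^{-2/5}$. Otherwise the assertion follows from $\rho(s)\le1$. ∎

*Theorem 3.2(ii).* Put $\varepsilon_s=L^C(\rho(s)^{1/2}+\nu(s)^{-1/6})$. We claim that, with probability at least $1-C/n$, for all $s,s'\in\mathcal L$ and all valid $\gamma'$,
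$$\big|\langle\xi_s\xi_{s'}^{\rm T}-B_{s,s'},B_{s,s'}(\gamma')\rangle\big|^2\le\varepsilon_s\|B_s\|\|B_s(\gamma')\|\cdot\varepsilon_{s'}\|B_{s'}\|\|B_{s'}(\gamma')\|.\tag{A.11}$$

Let $X(t)$ be this inner product for $\gamma'=\varphi_t$. Let $\chi_s$ be the function of Lemma A.5 at lag $s$, with $B=B_s$. Factor the joint covariance matrix under $\varphi_t$, so that $B_{s,s'}(\varphi_t)=\Phi_s\Phi_{s'}^{\rm T}$ for all pairs of lags. Then
$$\operatorname{Var}X(t)\le2\|B_s^{1/2}\Phi_s\Phi_{s'}^{\rm T}B_{s'}^{1/2}\|^2=2\langle\Phi_s^{\rm T}B_s\Phi_s,\Phi_{s'}^{\rm T}B_{s'}\Phi_{s'}\rangle\le2\chi_s(t)\chi_{s'}(t).$$

The functions $t\mapsto\varphi_t(x)$, $0\le x\le1$, have a common Lipschitz constant. Together with (A.6), this gives a grid of polynomially many frequencies with the following property. Every $t\in[0,\infty]$ can be moved to a grid point while changing each matrix $B_{s,s'}(\varphi_t)$ by at most $n^{-10}$ in norm.

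By (A.3), with probability at least $1-C/n$, for all lags and all grid points,
$$|X(t)|\le CL(\chi_s(t)\chi_{s'}(t))^{1/2},\qquad\|\xi_s\|^2\le CL\sqrt n\,\|B_s\|.$$
Moving $t$ to the grid changes $\chi_s(t)$ by at most $n^{-10}\|B_s\|$, and $X(t)$ by at most $n^{-9}(\|B_s\|\|B_{s'}\|)^{1/2}$. Since $\omega(t)\ge1/n$, the bound on $X(t)$ extends to all $t\in[0,\infty]$ once $\chi_s(t)$ is replaced by
$$\chi_s(t)+n^{-1}\omega(t)^2\|B_s\|,$$
and similarly at $s'$. Integrate with respect to $F'$ and use the Cauchy–Schwarz inequality. Lemma A.5, with $K_0=1$, bounds the integral of $\chi_s$. Lemma A.3 bounds the integral of the added term by $C\nu^{-1/2}\|B_s\|\|B_s(\gamma')\|$. This proves (A.11).

Let $r=\|\hat B_s-B_s\|/\|B_s\|$. Use the projection inequality, and apply (A.11) to the fitted and to the true semivariogram:
$$r^2\|B_s\|^2\le\langle\xi_s\xi_s^{\rm T}-B_s,\hat B_s-B_s\rangle\le\varepsilon_s\|B_s\|\big(\|\hat B_s\|+\|B_s\|\big)\le\varepsilon_s(2+r)\|B_s\|^2.\tag{A.12}$$
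Thus $r\le\varepsilon_s+(2\varepsilon_s)^{1/2}$, which proves (ii). ∎

### A.4. Proof of Theorem 3.3 and Corollary 3.4

The mean of $S^2$ is the average of the $\gamma(x_{ij})$, which is of order $\gamma(1)$ on $\mathcal E_n$. By (A.3), (A.4) and Markov's inequality, we may work on an event of probability $1-o(1)$ on which (A.11) holds and
$$\gamma(1)/L\le S^2\le L\gamma(1),\qquad|\tilde\gamma(s)-\bar\gamma(s)|\le CL\sigma(s)\quad(s\in\mathcal L).$$
On this event $\hat\sigma\le L^C\sigma$. A union bound gives $\hat q\le C\sqrt L$, so the upper bound on $H$ in part (i) follows.

*Separating the lags.* Let $\mathcal L_1=\{s\in\mathcal L:\delta(s)\le\beta^{-2}\}$, which is nonrandom given the sites. If $s\notin\mathcal L_1$, then $\sigma(s)\le L\beta^2\hat\Delta(s)$, and so
$$|\tilde\gamma(s)-\bar\gamma(s)|+\sigma(s)\le\beta^3\hat\Delta(s).\tag{A.13}$$
These lags are therefore covered, and we may suppose that $\mathcal L_1$ is not empty.

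If $s\in\hat{\mathcal L}$, then $\hat\sigma\le L^C\sigma$ implies $\delta(s)\le L^C/\beta$. By Theorem 3.2, the quantities $\rho(s)$, $\varepsilon_s$ and $|\hat\sigma(s)/\sigma(s)-1|$ are thus at most $\beta^{-c}$ on $\mathcal L_1\cup\hat{\mathcal L}$. On $\mathcal L_1$ this gives $\hat\sigma\ge\beta^2\hat\Delta/(2L)$, so that $\mathcal L_1\subset\hat{\mathcal L}$.

*The correlations.* For distinct $s,s'\in\hat{\mathcal L}$, let $\zeta$ be the stacked vector of Section 2. Let $B_\zeta(\gamma')$ be its covariance matrix under $\gamma'$, with the factors $\hat\sigma$ regarded as constants. Summing (A.11) over the four blocks gives
$$|\langle\zeta\zeta^{\rm T}-B_\zeta,B_\zeta(\gamma')\rangle|\le4\beta^{-c}\|B_\zeta\|\,\|B_\zeta(\gamma')\|.$$
This step is deterministic, so the randomness of $\hat\sigma$ causes no difficulty. Since $\|B_\zeta\|\le C$, the argument of (A.12) gives $\|\Pi(\zeta)-B_\zeta\|\le\beta^{-c}$, with a smaller $c$.

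Every estimated correlation is therefore within $C\beta^{-c}$ of the true one. The same holds for the entries of $\hat R$, because the true correlation matrix is a candidate in its definition.

*Gaussian approximation.* We use three published results on vectors of dimension at most $n^2$ whose coordinates are centred and have unit variance. "Maximum" means the largest absolute coordinate.

1. Suppose that the coordinates are centred quadratic forms in one Gaussian vector, with fourth cumulants uniformly $o(L^{-6})$. Then the maximum is within Kolmogorov distance $o(1)$ of the maximum of a Gaussian vector with the same covariance (Koike, 2019, Theorem 3.1).
2. If the covariances of two Gaussian vectors differ entrywise by $o(L^{-2})$, their maxima are within Kolmogorov distance $o(1)$. Such a maximum falls in an interval of length $\eta$ with probability at most $C\eta\sqrt L$ (Chernozhukov et al., 2015, Theorems 2 and 3).
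3. For $u<u'$, the ratio of the $u'$-quantile to the $u$-quantile of a Gaussian maximum is at most the corresponding ratio for the absolute value of one normal variable. This is the S-inequality of Latała and Oleszkiewicz (1999).

Let $W=\max_{\mathcal L_1}|\tilde\gamma-\bar\gamma|/\sigma$, and let $q^*(\cdot)$ be the quantile function of its Gaussian counterpart. The fourth cumulants are at most $12\rho(s)^2$, so the first result applies to $W$. It does so along every sequence of semivariograms and of sites in $\mathcal E_n$, and hence uniformly.

By the second result and $\mathcal L_1\subset\hat{\mathcal L}$, there is a nonrandom sequence $\eta_n\to0$ with $\hat q\ge q^*(1-\alpha-\eta_n)$. On $\mathcal L_1$ we have $H/\sigma\ge\hat q-o(L^{-1/2})$. The anti-concentration bound and (A.13) now prove (i).

Under the hypothesis of (ii), $\mathcal L_1=\hat{\mathcal L}=\mathcal L$ and $\beta^3\hat\Delta/\sigma\le\beta^3Ln^{-\kappa'}$. Hence $H/\sigma=\hat q+o(L^{-1/2})$, uniformly in $s$. After enlarging $\eta_n$, both $\hat q$ and $q$ lie between $q^*(1-\alpha-\eta_n)$ and $q^*(1-\alpha+\eta_n)$. So the coverage tends to $1-\alpha$. These quantiles are bounded away from zero, and their ratio tends to one by the third result. This proves (ii).

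*The bias.* Isotropy forces some regularity on valid functions, as is known since Schoenberg (1938). We need the following relative form:
$$|\gamma(s')-\gamma(s)|\le C\eta^{\vartheta/2}\gamma(s)\qquad\text{if }|s'-s|\le\eta s,\ \eta\le\tfrac12.$$
It is clear for the nugget and the quadratic term, so it suffices to consider $1-\Omega(ts)$. If $ts\le1$, the difference is at most $C\eta(ts)^2$, since $|\Omega'(x)|\le x$. If $ts\ge1$, then by (A.1) it is at most
$$C(ts)^{-(d-1)/2}\min(1,\eta ts)\le C\eta^{\vartheta/2}.$$

With Lemma A.3 and (S5), this gives, for $|s'-s|\le h(s)$,
$$|\gamma(s')-\bar\gamma(s)|\le C(h/s)^{\vartheta/2}\nu^{1/2}\sigma(s)=o(L^{-1/2})\,\sigma(s).$$
This error is absorbed by (A.13) outside $\mathcal L_1$, and by anti-concentration on $\mathcal L_1$. Part (iii) follows. ∎

*Corollary 3.4.* Here constants may depend on $\gamma$. By Lemma A.3 and the Cauchy–Schwarz inequality,
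$$\sigma(s)\ge cK^{-d/2}\sum_{k\le K}\gamma_k(s)\qquad\text{for every integer }K\ge1.$$

In case (a), return to the original units. The growth condition forces $b=0$, so $G((0,T])>0$ for some $T$. Taking $K=\lfloor\lambda T\rfloor+1$ gives $\sigma(s)\ge cs^2\lambda^{-d/2}$ for bounded lags. Hence $\delta(s)\le C\lambda^{a-2+d/2}$.

In case (b), take $\lambda=1$. By (A.1), $F([K,\infty))\le C(\gamma(1/K)-\tau^2)\le CK^{-a}$. With $K=\lceil A/s\rceil$ and $A$ a large constant, it follows that $\sum_{k\le K}\gamma_k(s)\ge cs^a$. Hence $\delta(s)\le Cs^{2-a-d/2}$.

In both cases $\max_{\mathcal L}\delta(s)\le n^{-\kappa'}$ for some $\kappa'>0$, and Theorems 3.2 and 3.3 apply. ∎

### A.5. Proof of Theorem 3.6 and of the third example in Remark 3.8

*Part (i).* The lower bound is Lemma A.3. For the upper bound, (S4) shows that $\sigma^21_{\mathcal E_n}$ is at most $CN^{-2}$ times the sum of
$$\operatorname{Cov}[Z(x_i)-Z(x_j),Z(x_k)-Z(x_l)]^2$$
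over all pairs $x_i\sim x_j$ and $x_k\sim x_l$.

The terms with a shared index have expected number at most $C(N+N^2/n)$, and each is at most $C\gamma(s)^2$. They contribute at most $C\gamma(s)^2/\nu$.

For four distinct indices the nugget plays no role. Fix the vectors $x_i-x_j$ and $x_k-x_l$. As a function $g$ of $x_j-x_l$, the covariance is the Fourier transform of a complex measure dominated by $C\mu$. Here $\mu$ is the rotation-invariant measure whose radial part is $\omega(t)^2F(dt)$ on $[0,\infty)$.

Majorize the indicator of the unit ball by a nonnegative integrable function whose Fourier transform is supported in the unit ball. This gives
$$\int_{\|x\|\le1}g(x)^2dx\le C\iint_{\|y-y'\|\le1}\mu(dy)\,\mu(dy')\le C\sum_{|k-k'|\le1}\frac{\gamma_k(s)\gamma_{k'}(s)}{k^{d-1}}\le CV(s)^2.$$
Since $f_0$ is bounded, integration over the sites shows that these terms contribute at most $CN^{-2}n^4p^2V(s)^2=CV(s)^2$.

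*Part (ii).* We construct $\gamma'\in\mathcal G$ with $\gamma'-\gamma$ valid and $\gamma'(s)-\gamma(s)\ge cL^{-d}V(s)$, such that the Kullback–Leibler divergence between the two laws of the increments is $o(1)$. By Pinsker's inequality, under $\gamma$ the interval then contains both targets with probability at least $1-2\alpha-o(1)$. By (A.2), the same separation holds for $\bar\gamma(s)$.

Put $\theta=L^{-d}$ and $V_0^2=\sum_{k\le n}\gamma_k(s)^2/k^{d-1}$. Then $V(s)^2\le V_0^2+2\gamma(s)^2/n$. Recall that multiplying a covariance matrix of rank $R$ by $1+a$, with $a\ge0$, costs a divergence of at most $Ra^2/4$.

If $V_0\le\gamma(s)/\sqrt n$, it therefore suffices to take $\gamma'=(1+\theta/\sqrt n)\gamma$. Otherwise take
$$\gamma'=\gamma+\sum_{k\le n}a_k\gamma_k,\qquad a_k=\frac{\theta\gamma_k(s)}{k^{d-1}V_0}\le1,$$
so that $\gamma'(s)-\gamma(s)=\theta V_0$.

Let $\Sigma_k$ be the covariance matrix of $n-1$ orthonormal contrasts under $\gamma_k$. For $k\ge2$, cut the shell $\{y:\|y\|\in I_k\}$ into at most $Ck^{d-1}$ pieces of diameter one. On a piece containing $y_0$, the function $e^{\mathrm iy\cdot x}$ is within $n^{-A-2}$ of $e^{\mathrm iy_0\cdot x}$ times a Taylor polynomial in $x$ of degree $\lceil L\rceil$, uniformly for $\|x\|\le1$. For $k=1$, expand $(e^{\mathrm itu\cdot x}-1)/t$ in the same way.

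Separating the leading eigenvalues, we can therefore write $\Sigma_k=\Sigma_k'+\Sigma_k''$ with both terms nonnegative definite and
$$\operatorname{rank}\Sigma_k'\le Ck^{d-1}L^d,\qquad\operatorname{tr}\Sigma_k''\le n^{-2A-3}F(I_k).$$

Represent the contrasts as a sum of independent Gaussian vectors: one for each $\Sigma_k'$, $k\le n$, and one for everything else. The divergence is at most the sum of the divergences of these vectors. The first group contributes at most
$$CL^d\sum_ka_k^2k^{d-1}=CL^{-d}.$$
The last vector has covariance at least $\tau^2\,\mathrm{Id}$, and is perturbed by a nonnegative definite matrix of trace at most $Cn^{-2A-3}\gamma(1)=o(\tau^2)$. Its contribution is $o(1)$. ∎

*Remark 3.8.* For $\gamma(s)=s^a$, the measure $G(dt)$ is proportional to $t^{-1-a}dt$. Thus $\gamma_1(s)\asymp s^2$ and $\gamma_k(s)\le Cs^2k^{1-a}$. If $a>2-d/2$ and $\nu\ge s^{2a-4}$, Theorem 3.6(i) gives $\sigma(s)=O_P(s^2)$, while Lemma A.3 gives $\|B_s\|_{\rm op}\ge cs^2$.

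So $\rho(s)$ is bounded away from zero in probability. Given the sites, the standardized estimator has third moment at least $2^{3/2}\rho(s)^3$ and fourth moment at most $15$. It therefore cannot converge to a normal law. ∎

## References

Bandyopadhyay, S., Lahiri, S.N., Nordman, D.J., 2015. A frequency domain empirical likelihood method for irregularly spaced spatial data. Ann. Statist. 43, 519–545.

Bass, R.F., Gröchenig, K., 2013. Relevant sampling of band-limited functions. Illinois J. Math. 57, 43–58.

Bilchouris, A., Olenko, A., 2024. On nonparametric estimation of covariograms. arXiv:2408.01628.

Błaszczyszyn, B., Yogeshwaran, D., Yukich, J.E., 2026. Limit theory for Lipschitz-localized statistics in random geometric models. arXiv:2605.28430.

Chan, G., Wood, A.T.A., 2000. Increment-based estimators of fractal dimension for two-dimensional surface data. Statist. Sinica 10, 343–376.

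Chernozhukov, V., Chetverikov, D., Kato, K., 2015. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Related Fields 162, 47–70.

Cressie, N., 1985. Fitting variogram models by weighted least squares. Math. Geol. 17, 563–586.

Gallagher, P.X., 1967. The large sieve. Mathematika 14, 14–20.

García-Soidán, P., 2007. Asymptotic normality of the Nadaraya–Watson semivariogram estimators. Test 16, 479–503.

García-Soidán, P.H., González-Manteiga, W., Febrero-Bande, M., 2003. Local linear regression estimation of the variogram. Statist. Probab. Lett. 64, 169–179.

García-Soidán, P.H., Febrero-Bande, M., González-Manteiga, W., 2004. Nonparametric kernel estimation of an isotropic variogram. J. Statist. Plann. Inference 121, 65–92.

Guan, Y., Sherman, M., Calvin, J.A., 2004. A nonparametric test for spatial isotropy using subsampling. J. Amer. Statist. Assoc. 99, 810–821.

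Hall, P., Patil, P., 1994. Properties of nonparametric estimators of autocovariance for stationary random fields. Probab. Theory Related Fields 99, 399–424.

Koike, Y., 2019. Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. Ann. Statist. 47, 1663–1687.

Latała, R., Oleszkiewicz, K., 1999. Gaussian measures of dilatations of convex symmetric sets. Ann. Probab. 27, 1922–1938.

Lee, Y.D., Lahiri, S.N., 2002. Least squares variogram fitting by spatial subsampling. J. Roy. Statist. Soc. Ser. B 64, 837–854.

Maini, L., Nourdin, I., 2024. Spectral central limit theorem for additive functionals of isotropic and stationary Gaussian fields. Ann. Probab. 52, 737–763.

Marchant, B.P., Lark, R.M., 2004. Estimating variogram uncertainty. Math. Geol. 36, 867–898.

Marshall, R.J., Mardia, K.V., 1985. Minimum norm quadratic estimation of components of spatial covariance. Math. Geol. 17, 517–525.

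Matheron, G., 1963. Principles of geostatistics. Econom. Geol. 58, 1246–1266.

Schoenberg, I.J., 1938. Metric spaces and completely monotone functions. Ann. of Math. 39, 811–841.

Shapiro, A., Botha, J.D., 1991. Variogram fitting with a general class of conditionally nonnegative definite functions. Comput. Statist. Data Anal. 11, 87–96.

Tropp, J.A., 2015. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 1–230.

Yaglom, A.M., 1987. Correlation Theory of Stationary and Related Random Functions I. Springer, New York.
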